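# Curiosity-Driven Slow Feature Learning in Exact Order of Difficulty, at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** Slow Feature Analysis, Artificial Curiosity, Reinforcement Learning, Sample Complexity.

## Abstract

Picture an agent that watches one of several sensory streams at a time and must learn slow features for each, beginning with the easiest. Kompella, Luciw, Stollenga and Schmidhuber showed that their agent does this on average and in the limit. Their result assumes one feature per module, orthogonal features, well-separated difficulties, and an observation window matched to those unknown difficulties. Can these conditions be dropped, and how long must the agent explore? We replace the intrinsic reward and prove that the correct order is then obtained in finite time, with high probability, without any of the four conditions, and in any connected maze. For raw, temporally dependent streams, we bound the exploration cost by an explicit function of each stream's spectrum. For one feature per module and a fixed mixing time, a lower bound on Gaussian streams matches it up to logarithmic factors.

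## 1 Introduction

Imagine a robot in a house where every room offers a different moving scene. The robot wants a compact description of each scene, and it wants the simple ones first. Two rooms may be almost equally hard, and their scenes may share structure. How long must it look around before it can be sure where to begin?

Artificial Curiosity [Schmidhuber, 2010] sends such a robot wherever it learns fastest. Kompella et al. [2016] made this precise for Slow Feature Analysis [SFA; Wiskott and Sejnowski, 2002] and its incremental version [IncSFA; Kompella et al., 2012]. Their main result (Theorems 4 and 5) states that their agent, Curious Dr. MISFA, comes to stay at the easiest unencoded stream and learns its slowest feature.

That result concerns the average dynamics on whitened inputs, and it requires:

1. one feature per module and more than two streams;
2. mutually orthogonal slow features;
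3. a window length tuned to the unknown difficulties (their Condition 46);
4. a separation of the difficulties that depends on the discount factor (their Condition 47).

Its derivation also approximates all contraction ratios of a stream by a single value. It provides neither a bound on the exploration time nor a test for ending exploration.

### 1.1 Contributions

We keep the actions, the gating system and the measure of difficulty, and change how the reward is computed. This yields the following results.

- A finite-time ordering theorem for arbitrary spectra, without requirements 1–4, using memory linear in the dimension. It covers the average dynamics and also actual periodic inputs (Theorem 1).
- An ordering theorem for unwhitened, non-Gaussian, mixing streams, with a cost that adapts to the unknown spectra (Theorem 2).
- A lower bound for all agents, showing that this dependence on the spectra is necessary (Theorem 3).
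- Both ordering theorems in mazes, where the earlier evidence was experimental (Corollary 1).

Section 2 formulates the problem and Section 3 describes two estimators of difficulty. Section 4 contains the proofs. Sections 5 and 6 give pseudocode and the maze extension, and Section 7 discusses related work.

## 2 Overview

**Environment.** There are $n\ge2$ stationary streams $\mathbf x_i(t)\in\mathbb R^I$. The action *stay* keeps the current stream, and *switch* moves to another one uniformly at random. Time is counted in frames, and a stream advances only while it is watched.

Let $\dot{\mathbf x}_i(t)=\mathbf x_i(t+1)-\mathbf x_i(t)$. We assume that $A_i=\mathbb E\,\dot{\mathbf x}_i\dot{\mathbf x}_i^\top$ and $B_i=\operatorname{Cov}\mathbf x_i$ are positive definite. The *spectrum* of stream $i$ consists of the roots
$$0<\lambda_{i1}\le\dots\le\lambda_{iI}\le4$$
of $\det(A_i-\lambda B_i)$. These are the eigenvalues of $C_i=\mathbb E\,\mathbf d_i\mathbf d_i^\top$, where $\mathbf d_i=B_i^{-1/2}\dot{\mathbf x}_i$ is the whitened derivative. We drop the index $i$ when the stream is fixed.

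**Curiosity Function.** A module has $J<I$ features, and we write $K=J+1$. Let $\eta$ be the IncSFA learning rate and $\mu(\lambda)=1-\eta-\eta\lambda$. We assume $\mu>0$ on the spectra, as implied by Condition 45 of Kompella et al. [2016]. Their measure of difficulty, introduced for $J=1$ by Luciw et al. [2013], is
$$\Omega_i=\max_{k\le J}\frac{\mu(\lambda_{i,k+1})}{\mu(\lambda_{ik})}.\tag{1}$$

**Goal.** A stream is *active* until the gating system finds it encoded by a frozen module. Fix a tolerance $\zeta\ge0$. The agent is *easiest-first* if it starts a module on stream $i$ only when $\Omega_i\le\Omega_l+\zeta$ for all active $l$. The choice $\zeta=0$ demands the exact order.

**Control Flow.** For each stream the agent keeps a width $w_i$, initially $4$. It also keeps intervals of length at most $w_i$ for $\lambda_{i1},\dots,\lambda_{iK}$, initially $[0,4]$. Let $\underline\Omega_i$ and $\overline\Omega_i$ be the infimum and supremum of (1) over nondecreasing tuples in these intervals on which $\mu>0$.

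Let $i$ and $j$ be the active streams with the smallest and second smallest $\underline\Omega$.

- If $\overline\Omega_i\le\underline\Omega_j+\zeta$, or only $i$ is active, the agent trains a fresh module on stream $i$ alone and freezes it.
- Otherwise it takes whichever of $i,j$ has the longer $\Omega$-interval. It halves that stream's width and calls an *estimator* for new intervals.

In both cases the reward is $1$ for staying at the chosen stream and $0$ for everything else.

**Learning Problem Formalized.** Fix a level $\omega\le1$, which the agent need not know. The *exploration cost* $N_i$ is the number of frames the estimator requests from stream $i$ before all streams of difficulty at most $\omega$ are encoded. Taking $\omega=1$ covers the whole run. Define
$$\Delta_i=\frac{\mu(\lambda_{iJ})}{\eta}\max\Big\{\zeta,\ \min_{l\ne i}|\Omega_i-\Omega_l|,\ \Omega_i-\omega\Big\},\qquad L_i=\ln\frac{nI(2+1/\Delta_i)}{\delta},$$
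where $\delta\in(0,1)$ is the allowed failure probability. The central quantity of this paper is
$$H_i(\Delta)=\sum_{j=K}^{I}\Big(\frac{\lambda_{ij}+\Delta}{\lambda_{ij}-\lambda_{iK}+\Delta}\Big)^2.\tag{2}$$

**Assumed Conditions.** We assume $\Delta_i>0$, which holds if $\zeta>0$ or the difficulties are distinct. As in the earlier work, the streams to be learned (those with $\Omega_i\le\omega+\zeta$) are *encodable*: a module trained on such a stream alone is eventually frozen and encodes it. Each ordering theorem uses one further condition.

**(W) Whitened inputs.** The agent sees $\mathbf d_i(t)$. It knows a nonincreasing function $\tau(\varepsilon)$ such that any $\tau(\varepsilon)$ consecutive matrices $\mathbf d_i\mathbf d_i^\top$ average to within $\varepsilon$ of $C_i$ in operator norm.

The average dynamics, where $\mathbf d_i\mathbf d_i^\top$ is replaced by $C_i$, is the case $\tau\equiv1$. Streams of period $P$, such as the test signals of Kompella et al. [2016], have $\tau\equiv P$.

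**(R) Raw inputs.** The agent sees $\mathbf x_i(t)$ and knows a number $\sigma^2\ge2$ and an integer $t_{\rm mix}$ with two properties.

- For $\mathbf y=A_i^{-1/2}\dot{\mathbf x}_i$, for $\mathbf y=B_i^{-1/2}(\mathbf x_i-\mathbb E\mathbf x_i)$, and for every matrix $Q$,
$$\operatorname{Var}(\mathbf y^\top Q\mathbf y)\le\sigma^2\|Q\|_F^2.\tag{3}$$
- For each integer $\ell\ge1$, the joint law of a stream's past up to $t$ and its future from $t+\ell t_{\rm mix}$ is within $2^{-\ell}$ of the product law in total variation.

Gaussian streams satisfy (3) with $\sigma^2=2$. Any stream with finite fourth moments satisfies it for some $\sigma$. Below, $C_0,C_1,C_2,c$ and the constants in $O(\cdot)$ are absolute.

## 3 Method Description

An estimator receives a stream and a width $w\in\{2,1,\tfrac12,\dots\}$. It returns intervals of length at most $w$ for $\lambda_1,\dots,\lambda_K$.

### 3.1 Measuring Difficulty Using Volumes

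Under (W), set
$$\nu=\frac1{8K},\qquad\delta_w=\frac{\delta w}{8nK},\qquad T=\Big\lceil\frac{64K^2\ln(I/\delta_w)}{w}\Big\rceil.$$
Initialize $W$ with a fresh standard Gaussian $I\times K$ matrix $G$. Repeat the following $T$ times.

1. Update $W\leftarrow W-\nu\widehat CW$, where $\widehat C$ is the average of $\mathbf d\mathbf d^\top$ over the next $\tau(1/(2T))$ frames.
2. Orthonormalize the columns by Gram–Schmidt. Add the logarithm of the $k$-th normalizing length to a sum $\xi_k$, initially zero.

Return the intervals $\{\lambda\in[0,4]:|\xi_k-T\ln(1-\nu\lambda)|\le4K\ln(I/\delta_w)\}$.

Step 1 is a block form of the IncSFA minor component rule. The product $\widehat CW$ is accumulated frame by frame in $O(IJ)$ memory.

### 3.2 Measuring Difficulty Using Determinants

Under (R), we locate the roots of $p(z)=\det(A-zB)$ from an unbiased estimate of $p$.

**Pairs.** The agent stores the frames with indices $t_s$ and $t_s+1$, whichever action produced them, where
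$$t_1=1,\qquad t_{s+1}=t_s+1+t_{\rm mix}\lceil\log_2(4ns^2/\delta)\rceil.$$
All calls reuse these pairs.

**Polynomial.** Take $3N$ pairs, with $N\ge2I$. The first $N$ supply derivatives $a_1,\dots,a_N$. The others, two at a time, supply vectors $b_v=(\mathbf x-\mathbf x')/\sqrt2$ from their first frames. With $(N)_k=N(N-1)\cdots(N-k+1)$, define
$$\det\Big(\sum_ua_ua_u^\top-z\sum_vb_vb_v^\top\Big)=\sum_kc_kz^k,\qquad\widehat p(z)=\sum_k\frac{c_kz^k}{(N)_{I-k}(N)_k}.$$

**Probe.** Let $\rho=w/(J+2)$. A probe at $x\ge\rho$ follows the half circle $z(y)=xe^{2\mathrm i\arcsin y}$ from $z(1)=-x$ towards $z(0)=x$. Let $y_r=2^{-r}$, and let $R$ be the least integer with $y_R\le\rho/(8x)$. Write $\Gamma_r$ for the arc from $z(y_{r-1})$ to $z(y_r)$, and $\Gamma_r'$ for the arc from $z(y_r)$ to $x$.

The probe starts with a phase $\widehat\theta=0$ and a number $U_0=I$. It *crosses* an arc that begins at $z(y_r)$ as follows.

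- Let $N$ be the least power of two with $N\ge C_1\sigma^2(I+4^r+U_r)$.
- Form $M=\lceil8\ln(50nN^2/(\delta\rho^2))\rceil$ copies of $\widehat p$ from consecutive groups of the first $3NM$ pairs.
- For each copy, take the value of its argument nearest to $\widehat\theta$ at the start of the arc, and continue it along the arc. The median of the final values becomes $\widehat\theta$.

A copy that vanishes on the arc contributes $0$ to every median. The probe first crosses $\Gamma_1$. After crossing $\Gamma_r$, it sets
$$\widehat G_r=\operatorname{median}\ 2\ln\Big|\frac{\widehat p(z(y_{r-1}))}{\widehat p(z(y_r))}\Big|,\qquad U_r=4^r\max\{0,\widehat G_r+\tfrac18\},$$
and follows the first rule that applies.

1. If $U_r\le4^r/2$, cross $\Gamma_r'$ and return the integer nearest to $-\widehat\theta/\pi$, called the *count*.
2. If $r>R$ and $U_r>12U_R$, return *near*.
3. Otherwise cross $\Gamma_{r+1}$.

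**Scan.** Probe $x=\rho,2\rho,\dots$ in turn. Let $x_k$ be the first point at which the count is at least $k$, or at which *near* has been returned $k$ times in total. Stop at $x_K$ and return the intervals $[x_k-k\rho,\ x_k+\rho/2]$.

## 4 Dynamical Analysis

We first reduce the ordering problem to the correctness of the intervals. We then treat the two estimators, and finally prove the lower bound.

### 4.1 Stream Selection

**Lemma 1.** *Suppose the switch transitions form an irreducible Markov chain. For every discount factor $\gamma\in(0,1)$, the unique optimal policy stays at the rewarded stream and switches elsewhere.*

*Proof.* At the rewarded stream, staying earns $1/(1-\gamma)$, while switching earns at most $\gamma/(1-\gamma)$. At any other stream the optimal value $v$ is positive by irreducibility, and staying has value $\gamma v<v$. □

**Lemma 2.** *Suppose all returned intervals are correct. Then the agent is easiest-first and encodes every stream of difficulty at most $\omega$. Until it has done so, every width requested for stream $i$ is at least $\Delta_i/16$.*

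*Proof.* When a module is started on $i$, every other active $l$ satisfies
$$\Omega_i\le\overline\Omega_i\le\underline\Omega_l+\zeta\le\Omega_l+\zeta.$$

Consider a stream of width $w$. Let $\mu_k$ and $\mu_k'$ be the values of $\mu$ at the true tuple and at another allowed tuple. Since $0<\mu'_{k+1}\le\mu'_k$, for $k\le J$ we have
$$\Big|\frac{\mu'_{k+1}}{\mu'_k}-\frac{\mu_{k+1}}{\mu_k}\Big|=\frac{\big|\mu'_{k+1}-\mu_{k+1}-(\mu'_{k+1}/\mu'_k)(\mu'_k-\mu_k)\big|}{\mu_k}\le\frac{2\eta w}{\mu_J}.$$
The $\Omega$-interval therefore has length at most $4\eta w/\mu_J$.

Suppose $l\in\{i,j\}$ is refined, and let $\ell$ be the length of its $\Omega$-interval. Then $\underline\Omega_i\le\underline\Omega_j<\overline\Omega_i-\zeta$. Hence $\zeta<\ell$, and both $\Omega_i$ and $\Omega_j$ lie in $[\underline\Omega_i,\underline\Omega_i+2\ell]$. While a stream of difficulty at most $\omega$ is active, we also have $\underline\Omega_i\le\omega$.

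The maximum in the definition of $\Delta_l$ is thus at most $2\ell$, which gives $w_l\ge\Delta_l/8$ before halving. So there are finitely many calls. Every other step encodes a stream, and by Lemma 1 each chosen stream is reached almost surely. □

### 4.2 Dynamics of the Volume Estimator

**Theorem 1.** *Assume (W). With probability at least $1-\delta$, the agent using volumes is easiest-first, encodes every stream of difficulty at most $\omega$, and satisfies*
$$N_i\le T_i\,\tau(1/T_i),\qquad T_i=C_2J^2L_i/\Delta_i,\qquad\text{for all }i.$$
*The estimator and the stored intervals use $O((I+n)J)$ memory.*

*Proof.* Fix a call and $k\le K$. Put $\varepsilon=1/(2T)$, $D=\mathrm{Id}-\nu C$, $D_t=\mathrm{Id}-\nu\widehat C_t$ and $P=D_T\cdots D_1$. The $k$-th exterior power of $D$ has norm
$$q_k=\prod_{j\le k}(1-\nu\lambda_j)\ge\Big(1-\frac1{2K}\Big)^K\ge\frac12.$$
Also $\|\wedge^kD_t-\wedge^kD\|\le(1+\nu\varepsilon)^k-1\le\varepsilon/4$. Expanding the product gives
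$$\|\wedge^kP-(\wedge^kD)^T\|\le q_k^T\big((1+\varepsilon/2)^T-1\big)\le q_k^T/2.$$
Hence $\ln\|\wedge^kP\|$ is within $\ln2$ of $T\ln q_k$.

Let $G_k$ consist of the first $k$ columns of $G$, and let $v_k$ be the volume spanned by the columns of $PG_k$. Then $\xi_k=\ln(v_k/v_{k-1})$, with $v_0=1$. The Cauchy–Binet formula in the singular basis of $P$ gives
$$\det(G')^2\le v_k^2/\|\wedge^kP\|^2\le\det(G_k^\top G_k).$$
Here $G'$ is a standard Gaussian $k\times k$ matrix, because $G$ is independent of $P$.

The right side has mean at most $I^k$, so it exceeds $I^k/\delta_w$ with probability at most $\delta_w$. The left side is a product of $k$ chi-square variables, each below $(\delta_w/k)^2$ with probability at most $\delta_w/k$. Outside an event of probability $2\delta_w$, therefore,
$$|\ln v_k-T\ln q_k|\le2K\ln(I/\delta_w).$$

Subtracting the estimates for $k$ and $k-1$ shows that the intervals are correct. Their length is at most $8K\ln(I/\delta_w)/(\nu T)\le w$. The failure probabilities sum to at most $\delta$ over all $i,k,w$. Now apply Lemma 2 and add the costs of the dyadic widths $w\ge\Delta_i/16$. □

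In the average dynamics with $J=1$, exploration thus ends after $O(\sum_iL_i/\Delta_i)$ updates. Each module sees a single stream, so the tangent of its angle to the slowest feature is multiplied by at most $\Omega_i$ per update. These are the conclusions of the earlier Theorems 4 and 5, without requirements 1–4.

### 4.3 Dynamics of the Determinant Estimator

The next two lemmas bound the relative error of $\widehat p$ in terms of
$$V(z)=\sum_{j=1}^I\frac{\max(\lambda_j,|z|)^2}{|\lambda_j-z|^2}.$$

**Lemma 3.** *If the pairs are independent and $N\ge\max\{2I,8\sigma^2V(z)\}$, then*
$$\mathbb E\,|\widehat p(z)/p(z)-1|^2\le8\sigma^2V(z)/N.$$

*Proof.* A linear change of coordinates multiplies $p$ and $\widehat p$ by the same constant and preserves (3). So assume $B=\mathrm{Id}$ and $A=\operatorname{diag}(\lambda_j)$.

The vector $b=(\mathbf y-\mathbf y')/\sqrt2$ also satisfies (3). For symmetric $Q$, the three terms of
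$$b^\top Qb=\tfrac12\mathbf y^\top Q\mathbf y+\tfrac12\mathbf y'^\top Q\mathbf y'-\mathbf y^\top Q\mathbf y'$$
are uncorrelated, and their variances sum to at most $(\sigma^2/2+1)\|Q\|_F^2$.

Let $\mathcal D(Z_1,\dots,Z_I)$ be the coefficient of $t_1\cdots t_I$ in $\det\sum_lt_lZ_l$. It is symmetric and multilinear. For sets $\mathcal A,\mathcal B\subset\{1,\dots,N\}$, Cauchy–Binet gives
$$\widehat p(z)=\sum_{|\mathcal A|+|\mathcal B|=I}\frac{\mathcal D\big((a_ua_u^\top)_{u\in\mathcal A},(-zb_vb_v^\top)_{v\in\mathcal B}\big)}{(N)_{|\mathcal A|}(N)_{|\mathcal B|}}.$$
Substitute $a_ua_u^\top=A+X_u$ and $b_vb_v^\top=B+Y_v$. Collect terms using $\binom{N-g}{k-g}/(N)_k=1/((N)_g(k-g)!)$ and the binomial theorem. With $m=|\mathcal A|+|\mathcal B|$, this gives
$$\widehat p(z)=\sum_{\mathcal A,\mathcal B:\ m\le I}\frac{\mathcal D(Z_1,\dots,Z_m,A-zB,\dots,A-zB)}{(I-m)!\,(N)_{|\mathcal A|}(N)_{|\mathcal B|}},$$
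where $Z_1,\dots,Z_m$ list the $X_u$ with $u\in\mathcal A$ and the $-zY_v$ with $v\in\mathcal B$.

The term with $m=0$ is $p(z)$. Distinct terms are orthogonal, because the $X_u,Y_v$ are independent and centered. Dividing a numerator by $(I-m)!\,p(z)$ leaves
$$\sum_{j_1,\dots,j_m\text{ distinct}}\ \sum_{\pi\in S_m}\operatorname{sgn}\pi\prod_{l=1}^m\frac{(Z_l)_{j_l,j_{\pi(l)}}}{\lambda_{j_l}-z}.\tag{4}$$

View (4) as a linear function of the tensor product of the matrices $A^{-1/2}X_uA^{-1/2}$ and $Y_v$. By (3) and independence, this tensor has second-moment operator at most $\sigma^{2m}\mathrm{Id}$. Different choices of $(j_1,\dots,j_m,\pi)$ select different entries of it. Each coefficient has modulus at most $\prod_l\max(\lambda_{j_l},|z|)/|\lambda_{j_l}-z|$.

Thus (4) has second moment at most $m!\,(\sigma^2V)^m$. Using $(N)_g\ge(N/2)^g$ for $g\le I$,
$$\mathbb E\Big|\frac{\widehat p}{p}-1\Big|^2\le\sum_{m=1}^I\sum_{g+h=m}\frac{m!\,(\sigma^2V)^m}{g!\,h!\,(N)_g(N)_h}\le\sum_{m\ge1}\Big(\frac{4\sigma^2V}{N}\Big)^m\le\frac{8\sigma^2V}{N}.\qquad\square$$

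Call an arc $\Gamma$ of the circle $|z|=x$ *admissible for $N$* if both of the following hold.

- For some $h\le x$, its length is at most $2\pi h$ and its distance from the spectrum is at least $h$.
- $N\ge C_0\sigma^2(I+\sup_\Gamma V)$.

A copy of $\widehat p$ is *accurate* on $\Gamma$ if $|\widehat p/p-1|\le1/40$ throughout $\Gamma$.

**Lemma 4.** *For $C_0$ large enough and independent pairs, a copy is accurate on an admissible arc with probability at least $3/4$.*

*Proof.* Put $f=\widehat p/p-1$. Within distance $h/2$ of $\Gamma$, the function $f$ is analytic and $V\le9\sup_\Gamma V$. Lemma 3 gives $\mathbb E|f|\le\epsilon:=\sqrt{72/C_0}$ there. Cauchy's formula then gives $\mathbb E|f'|\le2\epsilon/h$ on $\Gamma$. Integrating along the arc, $\mathbb E\sup_\Gamma|f|\le(1+4\pi)\epsilon$. Choose $C_0$ to make this at most $1/160$, and apply Markov's inequality. □

Set $C_1=2C_0$. Consider all streams, spacings $\rho$, grid points $x\le6$, powers of two $N$, and arcs $\Gamma_r,\Gamma_r'$ with $r\le N$ that are admissible for $N$. Let $\mathcal E$ be the event that in each case more than half of the $M$ copies are accurate.

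This family is deterministic. For independent pairs, Hoeffding's inequality bounds the failure probability for one stream by
$$\sum_{\rho,N}\frac6\rho\,2N\,e^{-M/8}\le\frac{12\delta}{50n}\sum_\rho\rho\sum_N\frac1N\le\frac{\delta}{2n}.$$
Applying the mixing condition once per gap shows that the actual pairs are within total variation $\sum_s\delta/(4ns^2)\le\delta/(2n)$ of independent ones. Hence $\Pr(\mathcal E)\ge1-\delta$.

The agent does not know $V$. The next lemma shows that it nevertheless crosses only admissible arcs.

**Lemma 5.** *On $\mathcal E$, a probe at a grid point $x\le6$ terminates. A returned count equals $\#\{j:\lambda_j<x\}$, and the answer near implies $|\lambda_j-x|<\rho/2$ for some $j$. Every sample size it uses satisfies*
$$N=O\Big(\sigma^2\Big[I+\frac{x^2}{\rho^2}+\sum_j\frac{x^2}{(|\lambda_j-x|+\rho)^2}\Big]\Big).\tag{5}$$

*Proof.* Put $s_j=(\lambda_j-x)/(2\sqrt{\lambda_jx})$ and $F_r=\sum_j(s_j^2+y_r^2)^{-1}$. Then $F_0\le I$ and $F_r\le F_{r+1}\le4F_r$. Direct calculation gives
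$$|\lambda_j-z(y)|^2=4\lambda_jx(s_j^2+y^2),\qquad V(z(y))\le I+\frac12\sum_j\frac1{s_j^2+y^2}.\tag{6}$$
The quantity estimated by $\widehat G_r$ is therefore
$$G_r=\sum_j\ln\Big(1+\frac{3y_r^2}{s_j^2+y_r^2}\Big).$$
Since $t\le\ln(1+3t)\le3t$ on $[0,1]$, we have $F_r\le4^rG_r\le3F_r$.

*Induction.* Suppose that $U_r\ge F_r$, and that $\widehat\theta$ is within $1/39$ of the continuous argument of $p$ at $z(y_r)$. Both hold for $r=0$, since $p(-x)>0$.

The arc $\Gamma_{r+1}$ has length at most $2\pi xy_{r+1}$ and distance at least $xy_{r+1}$ from the positive axis. On it $V\le I+2U_r$ by (6). So it is admissible.

An accurate copy has $|\operatorname{Log}(\widehat p/p)|\le1/39$ along the arc, and therefore selects the correct branch of the argument. Taking medians preserves the phase bound and gives $|\widehat G_{r+1}-G_{r+1}|\le4/39<1/8$. Thus every $r\ge1$ that is reached satisfies
$$F_r\le U_r\le3F_r+4^r/4.\tag{7}$$

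*Rule 1.* Here $\sum_jy_r^2/(s_j^2+y_r^2)\le1/2$, so all $|s_j|\ge y_r$. This implies $|\lambda_j-x|\ge xy_r$, as one checks separately for $\lambda_j\ge x/4$ and $\lambda_j<x/4$. Hence $\Gamma_r'$ has distance at least $xy_r$ from the spectrum. Its length is at most $\pi xy_r$, and on it $V\le I+F_r$. So it is admissible.

Along the half circle, the argument of $\lambda_j-z$ changes by $-\pi$ if $\lambda_j<x$ and by $0$ if $\lambda_j>x$. The count is therefore correct.

*Rule 2.* Since rule 1 failed, (7) gives $3F_r>U_r/2>6F_R$. If all $|s_j|\ge y_R$, we would have $F_r\le2F_R$. So some $|s_j|<y_R$. This gives $|\lambda_j-x|<y_R(\lambda_j+x)$, and hence $|\lambda_j-x|<4xy_R\le\rho/2$.

*Cost.* For $1\le r\le R+1$, (7) gives $4^r+U_r=O(F_R+4^R)$. If $r>R+1$ is reached, then $4^{r-1}/2<U_{r-1}\le12U_R$, and (7) gives $U_r\le14U_{r-1}$. The same bound follows, and it forces termination.

Finally, $4^R<256x^2/\rho^2$. The $j$-th term of $F_R$ is at most $8$ if $\lambda_j\notin[x/2,2x]$. Otherwise it is at most $8x^2/((\lambda_j-x)^2+\rho^2/128)$. This proves (5). □

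**Theorem 2.** *Assume (R). With probability at least $1-\delta$, the agent using determinants is easiest-first, encodes every stream of difficulty at most $\omega$, and satisfies*
$$N_i\le C_2\,\sigma^2J^3\,t_{\rm mix}\,(L_i+\ln\sigma)^2\,H_i(\Delta_i)\qquad\text{for all }i.$$

*Proof.* Work on $\mathcal E$. Each of the first $k$ grid points above $\lambda_k$ returns *near* or a count of at least $k$. So $x_k\le\lambda_k+k\rho\le6$. Answers *near* at different grid points refer to different eigenvalues, so $\lambda_k<x_k+\rho/2$. The intervals are thus correct and have length at most $w$.

Every probed point satisfies $x\le\lambda_K+w$. For $j\ge K$ this gives
$$x\le\lambda_j+w,\qquad\lambda_j-\lambda_K+w\le2(J+2)(|\lambda_j-x|+\rho).$$
The terms with $j\ge K$ in (5) therefore sum to $O(J^2H(w))$. Each remaining term of the sum, and $x^2/\rho^2$, is at most $(J+2)^2$ times the first term of $H(w)$. Also $I\le(J+1)H(w)$. Hence $N=O(\sigma^2J^3H(w))$.

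By Lemma 2, $w\ge\Delta_i/16$, so $H_i(w)\le256H_i(\Delta_i)\le256I(1+4/\Delta_i)^2$. It follows that $M=O(L_i+\ln\sigma)$, and that each pair costs $O(t_{\rm mix}(L_i+\ln\sigma))$ frames. Pairs are reused, so only the largest value of $3NM$ is paid for. □

### 4.4 A Lower Bound for All Agents

Fix an integer $m\ge2$ and put $\alpha=2/m$. From two independent standard Gaussian white noises $g^\pm(t)\in\mathbb R^I$, form
$$u^\pm(t)=m^{-1/2}\sum_{l=1}^m(\pm1)^lg^\pm(t+l).$$
Let $\mathcal G_m$ be the class of streams $S_+^{1/2}u^++S_-^{1/2}u^-$ with positive definite $S_\pm$. They satisfy (R) with $\sigma^2=2$ and $t_{\rm mix}=m$.

For such a stream, $B=S_++S_-$ and $A=\alpha S_++(4-\alpha)S_-$. The increasing map $\kappa(\lambda)=(\lambda-\alpha)/(4-\alpha-\lambda)$ sends its spectrum to that of $S_+^{-1}S_-$. Hence every spectrum in $(\alpha,4-\alpha)$ occurs.

**Lemma 6.** *Take a stream in $\mathcal G_m$ with $\lambda_2\ge2\alpha$, and a point $x\in(\lambda_1,\lambda_2)$ with $x\le2$. Put $\Lambda=\sum_{j\ge2}\lambda_j^2/(\lambda_j-x)^2$. There is a mixture of streams in $\mathcal G_m$, each with*
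$$\lambda_1'=\lambda_1,\qquad\lambda_2'=x,\qquad\lambda_{j-1}\le\lambda_j'\le\lambda_j\quad(j\ge3),$$
*whose first $N\le\Lambda/640$ frames are within total variation $1/5$ of those of the given stream.*

*Proof.* Choose coordinates with $S_+=\mathrm{Id}$ and $S_-=\operatorname{diag}(\kappa(\lambda_j))$. For $j\ge2$ let
$$r_j=\frac{\kappa(\lambda_j)}{\kappa(\lambda_j)-\kappa(x)}=\frac{(\lambda_j-\alpha)(4-\alpha-x)}{(4-2\alpha)(\lambda_j-x)}\ge\frac{\lambda_j}{4(\lambda_j-x)}.$$
Then $r_j>1$ and $\mathcal R:=\sum_{j\ge2}r_j^2\ge40N$. We may assume $N\ge1$.

Take $v$ with $v_1=0$ and $\sum_{j\ge2}r_jv_j^2=1$, so that $\|v\|<1$. Replace $S_-$ by $S_-^{1/2}(\mathrm{Id}-vv^\top)S_-^{1/2}$. The rank-one determinant formula shows that $\kappa(x)$ becomes an eigenvalue. Interlacing on the coordinates $j\ge2$ gives the stated spectrum.

Diagonalize the two $N\times N$ time covariances of $u^\pm$ by a common congruence. This turns the frames into independent Gaussian vectors with covariances $S_++c_sS_-$, where $c_s\ge0$. Standardize them under the original stream. The modified covariances become $\mathrm{Id}-D_svv^\top D_s$, with $D_s$ diagonal and $0\preceq D_s\preceq\mathrm{Id}$.

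For covariances $\mathrm{Id}-hh^\top$ and $\mathrm{Id}-h'h'^\top$, the product of the two likelihood ratios has standard Gaussian mean $(1-\langle h,h'\rangle^2)^{-1/2}$. Let $v$ be random and $v'$ an independent copy. By Hölder's inequality, the chi-square divergence of the mixture satisfies
$$1+\chi^2\le\max_s\mathbb E\,(1-Z_s^2)^{-N/2},\qquad Z_s=v^\top D_s^2v'.$$
Put $d=I-1$ and choose the law of $v$ as follows.

*Case $\mathcal R\ge4d$.* Let $v_j=\pm\sqrt{r_j/\mathcal R}$ with independent fair signs. Then $|Z_s|\le\sqrt{d/\mathcal R}\le1/2$. Moreover, $Z_s$ is a Rademacher sum of variance at most $1/\mathcal R$. Therefore
$$\mathbb E(1-Z_s^2)^{-N/2}\le\mathbb Ee^{NZ_s^2}\le(1-2N/\mathcal R)^{-1/2}<1.16.$$

*Case $\mathcal R<4d$.* Let $v_j=e_j/\sqrt{r_j}$, with $(e_2,\dots,e_I)$ uniform on the unit sphere. Given $v'$, the variable $|Z_s|$ is stochastically at most $|e_2|$. Since $d>10N$, the Beta integral gives
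$$\mathbb E(1-Z_s^2)^{-N/2}\le\mathbb E(1-e_2^2)^{-N}=\prod_{l=1}^N\frac{d-2l}{d-1-2l}\le\exp(1/7)<1.16.$$

In both cases the total variation is at most $\frac12\sqrt{\chi^2}\le1/5$. □

Call an agent *$\delta$-correct* if, for all independent streams in $\mathcal G_m$ with distinct difficulties, it stops with their correct order with probability at least $1-\delta$. An agent that learns one module per stream reveals an order by freezing its modules. Let $N_i^{\rm tot}$ count all frames it sees from stream $i$.

**Theorem 3.** *Let $J=1$, $\zeta=0$, $\omega=1$, $\eta\le1/5$ and $\delta\le1/8$. Take independent streams in $\mathcal G_m$ with $\Omega_1<\dots<\Omega_n<1$ and $2\alpha\le\lambda_{i2}\le2$. Every $\delta$-correct agent satisfies the following.*

*(a) In this environment, $\mathbb EN_i^{\rm tot}\ge cH_i(\Delta_i^+)$ for all $i<n$, where $\Delta_i^+=\mu(\lambda_{i1})(\Omega_{i+1}-\Omega_i)/\eta$.*

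*(b) There is an environment in $\mathcal G_m$ with the same $\lambda_{i1}$ and $\lambda_{i2}$, and with each $H_i(\Delta_i)$ changed by a factor in $[1/9,2]$, in which*
$$\mathbb E\sum_iN_i^{\rm tot}\ge c\sum_iH_i(\Delta_i).$$

*Proof.* Suppose that applying Lemma 6 to stream $i$ changes the correct order, and put $N=\lfloor\Lambda/640\rfloor$. The event of stopping with a given order and $N_i^{\rm tot}\le N$ depends on stream $i$ only through its first $N$ frames. So under either hypothesis,
$$\Pr(N_i^{\rm tot}\le N)\le2\delta+\tfrac15<\tfrac12,\qquad\text{and hence}\qquad\mathbb EN_i^{\rm tot}\ge\Lambda/1280.\tag{8}$$
The parameters below are chosen to avoid ties.

(a) Write $D=\Delta_i^+$. Since $\mu(\lambda_2-D)/\mu(\lambda_1)=\Omega_{i+1}<1$, we have $\lambda_2-D>\lambda_1$. Choose $x\in(\lambda_1,\lambda_2-D)$ with $x\ge\lambda_2-2D$. The modified stream is harder than stream $i+1$. Also $\lambda_j\ge(\lambda_j+D)/2$ and $\lambda_j-x\le2(\lambda_j-\lambda_2+D)$ for $j\ge2$. Thus $\Lambda\ge H_i(D)/16$, and (8) applies.

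(b) Keep every stream with $\Delta_i=\Delta_i^+$. For any other stream write $D=\Delta_i$. Its nearest neighbor is stream $i-1$, so
$$\mu(\lambda_2+D)=\Omega_{i-1}\,\mu(\lambda_1)>\mu(2)^2/\mu(\alpha)\ge\mu(4-\alpha).$$
We can therefore choose $D'\in(D,2D]$ with $\lambda_2+D'<4-\alpha$.

Form a reference stream with eigenvalues $\lambda_1$ and $\bar\lambda_j=\max(\lambda_j,\lambda_2+D')$ for $j\ge2$. It is easier than stream $i-1$. Apply Lemma 6 to it with $x=\lambda_2$, and replace stream $i$ by an independent draw from the mixture. This restores $\lambda_1$ and $\lambda_2$.

We have $\bar\lambda_j\ge(\lambda_j+D)/2$ and $\bar\lambda_j-\lambda_2\le2(\lambda_j-\lambda_2+D)$, so again $\Lambda\ge H_i(D)/16$. The drawn eigenvalues satisfy $\lambda_{j-1}\le\lambda_j'\le\lambda_j+2D$ for $j\ge3$. Each term of (2) decreases in $\lambda_{ij}$, so $H_i(D)$ changes by a factor in $[1/9,2]$.

For each $i$, condition on the other draws and apply (8), as in (a) if stream $i$ was kept. Summing gives the bound on average over the draws, and hence for some draw. □

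For fixed $m$, Theorems 2 and 3 identify the cost as $\sum_iH_i(\Delta_i)$, up to a squared logarithm. Two spectra with the same $\Omega$ illustrate this.

**Case – flat spectrum $(\frac12,1,1,\dots,1)$.** For $\Delta\le1$ we have $H(\Delta)\asymp I/\Delta^2$.

**Case – isolated features $(\frac12,1,2,\dots,2)$.** Now $H(\Delta)\asymp I+1/\Delta^2$. A certificate based on the usual $\sqrt{I/N}$ covariance error would still need order $I/\Delta^2$ frames. At $\Delta=I^{-1/2}$, Theorem 2 lowers the cost from quadratic to nearly linear in $I$.

## 5 Pseudocode and Hyper Parameters

Besides $\eta$ and $J$, the agent needs $\delta$ and $\zeta$, together with $\tau(\cdot)$ under (W) or $\sigma$ and $t_{\rm mix}$ under (R). The discount factor is arbitrary, and there is no exploration schedule to tune.

```
set all widths to 4 and all eigenvalue intervals to [0,4]
while some stream is active:
    i, j ← active streams with the two smallest lower bounds on Ω
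    if only i is active or upper(i) ≤ lower(j) + ζ:
        reward staying at i; train and freeze a module there
        let the gating system remove the streams it encodes
    else:
        l ← whichever of i, j has the longer Ω-interval
        reward staying at l; halve its width; call the estimator
```

## 6 Extensions to Maze Environments

In a maze, *switch* leads only to neighboring rooms. Let its transitions be any known irreducible Markov chain, with largest expected hitting time $t_{\rm hit}$.

**Corollary 1.** *Theorems 1 and 2 hold in this maze. On their success events, the agent makes at most $\sum_i\big(1+\max\{0,\log_2(64/\Delta_i)\}\big)$ trips before all streams of difficulty at most $\omega$ are encoded. Given the past, each trip takes at most $t_{\rm hit}$ switches in expectation.*

*Proof.* The transitions enter only through Lemma 1, which requires only irreducibility. There is at most one trip per module and per call, and Lemma 2 bounds the number of calls. □

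## 7 Discussion and Conclusion

### 7.1 Related Work

The closest result is that of Kompella et al. [2016]. The problem, the actions and the gating system are theirs, as is the use of an indicator reward for navigation. Kompella and Wiskott [2017] found cases where the original policy is unstable and proposed a revised agent, which they evaluated experimentally. We know of no earlier finite-time guarantee or lower bound for this ordering problem.

The selection rule follows the LUCB strategy of Kalyanakrishnan et al. [2012]. The volume estimator combines the Gram–Schmidt method for Lyapunov exponents [Benettin et al., 1980], block power iteration [Mitliagkas et al., 2013], and the gap-free use of a random start [Kuczyński and Woźniakowski, 1992].

Corrections for the bias of sample eigenvalues have been analyzed asymptotically for separated or spiked spectra [Mestre, 2008; Wei et al., 2025]. Kong and Valiant [2017] estimate whole spectra from unbiased moments. Sums resembling (2) mark the point at which a spike separates from the sample spectrum [Baik et al., 2005; Bai and Yao, 2012]. Our agent must also handle unknown whitening, dependent frames and repeated eigenvalues, and must decide from the data when to stop.

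Lemma 3 uses the multilinearity behind mixed characteristic polynomials [Marcus et al., 2015] and the decomposition of Hoeffding [1948]. Bordenave et al. [2022] control eigenvalues through second moments of a characteristic polynomial. The spacing of the pairs is the blocking method [Yu, 1994], and amplification by medians is standard. Lemma 6 adapts the random-spike arguments of Onatski et al. [2013] and Cai et al. [2015].

### 7.2 Limitations and Future Work

- **Reward.** The theorems concern the new reward and make no claim about the original one. Encodability of the individual streams remains an assumption.
- **Memory.** The determinant estimator is not a linear-memory method. It is analyzed in exact arithmetic, and we report no experiments.
- **Remaining factors.** The lower bound is for $J=1$. We have not shown that the logarithms, or the dependence on $J$, $\sigma$ and $t_{\rm mix}$, are necessary.

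### 7.3 Conclusion

A curious agent can learn slow feature modules in exact order of difficulty without orthogonal features, a tuned window or a prescribed separation. On whitened inputs it can do so with linear memory. On raw inputs, the cost of finding the order is governed by the spectral sum (2).
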